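# A Sliding Threshold for Steepest Descent in Mode-Switching Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mode-swapping algorithms for switched-mode systems change a schedule where the insertion gradient is within a factor $\eta$ of its minimum, and they measure the step by the Lebesgue measure of the changed set. This paper asks what curve they follow as $\eta\to1$ and the steps vanish, and whether that curve consists of schedules. For $C^3$ data, and an initial schedule whose insertion gradient has a unique, interior, nondegenerate minimum, the answer is decided by one computable number $R$. If $R\neq1$, the steepest-descent curve is unique on an initial interval. For $R<1$ it inserts a single mode. For $R>1$ it at once becomes a sliding mode with initial duty ratio $1/R$, so that no steepest-descent curve exists among schedules or in their $L^1$ completion. The same threshold governs the Armijo algorithm of Wardi and Egerstedt under exact computations: over a fixed small path-length it makes one insertion if $R<1$, and at least a constant multiple of $(1-\eta)^{-1/2}$ insertions if $R>1$. The latter case is stable under perturbations, and it occurs in a convex problem whose optimal solution has no sliding mode.**

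## I. Introduction

Consider the switched-mode system and cost

$$\dot x=f(x,v),\quad x(0)=x_0\in\mathbb R^n,\qquad J=\int_0^{t_f}L(x)\,dt, \tag{1}$$

where the mode $v$ ranges over a finite set $V$. A *schedule* $\sigma$ is a piecewise-constant function $v_\sigma:[0,t_f]\to V$ with finitely many switches, and $\Sigma$ denotes the set of schedules. A *relaxed control* $u=(u^i)_{i\in V}$ is a measurable function with $u^i\ge0$ and $\sum_iu^i=1$. It drives the system $\dot x=\sum_iu^if(x,i)$, and it *slides* where two of its components are positive. The set $\mathcal U$ of relaxed controls contains $\Sigma$, and we give it the metric

$$d(u,\tilde u)=\tfrac12\sum_i\|u^i-\tilde u^i\|_{L^1}.$$

The distance between two schedules is thus the Lebesgue measure $\mu$ of the set where they differ. The following is in force throughout.

*Assumption 1:* The functions $f(\cdot,i)$ and $L$ are $C^3$. The trajectories of all relaxed controls exist on $[0,t_f]$ and are uniformly bounded.

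The insertion gradient [4] underlies several methods for minimizing $J$ over $\Sigma$ [2], [11], [12]. The algorithm of Wardi and Egerstedt [11], given an adaptive-precision implementation by Wardi, Egerstedt, and Twu [12], swaps modes where that gradient is within a factor $\eta$ of its infimum. It is therefore an approximate steepest-descent method for $d$. A trust-region method in this metric appears in [7], and [9] relates the weak accumulation points of its iterates to the relaxed problem. The convergence results in these papers concern the end of the descent. In [12], long schedules are illustrated by the approach to a sliding-mode solution.

We ask instead about the path. Gradient descent with small steps follows a gradient flow; is there such a flow on schedules? The general theory of gradient flows in metric spaces [1] (see [3] for recent developments) provides a definition, and its compactness method gives existence in $\mathcal U$. It does not decide whether the flow is unique or whether it stays in $\Sigma$. Related phenomena are known elsewhere: small-step greedy coordinate descent has a continuous limit in least-squares regression [8], and lattices of relays can form fine "rattling" patterns [6]. To our knowledge the question has not been studied for mode scheduling.

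We answer it locally, starting from any schedule whose insertion gradient has a unique, interior, nondegenerate minimum, apart from one borderline case. Inserting a mode displaces the time at which insertion is most profitable. If that time stays inside the inserted interval, the interval simply grows. If it escapes, the descent follows it and leaves a sliding mode behind. The number $R$, defined in (7), measures the speed of escape.

Section II sets up the problem and recalls the needed facts. Section III proves the threshold, first for the flow (Proposition 2) and then for the algorithm (Proposition 3). Section IV gives closed-form examples, and Section V states what remains open.

## II. Problem Formulation and Established Results

Write $z=(x,p)$ and $H_i(z)=p^Tf(x,i)+L(x)$. For a function $H(z)$, put $\vec H=(\partial_pH,-\partial_xH)$. The state and costate $z_u$ of $u\in\mathcal U$ solve

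$$\dot z=\sum_iu^i\vec H_i(z),\qquad x(0)=x_0,\quad p(t_f)=0. \tag{2}$$

Define

$$e_u^i(t)=H_i(z_u(t))-\min_jH_j(z_u(t)),\qquad G(u)=\operatorname*{ess\,sup}_t\ \max_{i:\,u^i(t)>0}e_u^i(t).$$

For a schedule, the insertion gradient of [12] is $D_{\sigma,t,i}=(H_i-H_{v_\sigma(t)})(z_\sigma(t))$. Its infimum over $(t,i)$ is the optimality function $D_\sigma=-G(\sigma)$.

The letter $C$ denotes constants depending only on the problem and the initial schedule. The next fact is standard. It follows from Gronwall's inequality, the Arzelà–Ascoli theorem, and differentiation of $J$ along a segment in $\mathcal U$.

*Fact 1:* The map $u\mapsto z_u$ takes weak\* convergent sequences to uniformly convergent ones. Moreover, $\|z_u-z_{\tilde u}\|_\infty\le Cd(u,\tilde u)$, and

$$\Big|J(u)-J(\tilde u)-\sum_i\int e_u^i\,(u^i-\tilde u^i)\,dt\Big|\le Cd(u,\tilde u)^2. \tag{3}$$

□

In particular,

$$J(u)-J(\tilde u)\le G(u)\,d(u,\tilde u)+Cd(u,\tilde u)^2. \tag{4}$$

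Swaps on small sets show that the coefficient $G(u)$ cannot be lowered. Hence $G$ is the descending slope of $J$ in $\mathcal U$, in $\Sigma$, and in the completion $\bar\Sigma$ of $\Sigma$, which consists of the measurable $V$-valued controls.

A family $u_\lambda$, $0\le\lambda\le\Lambda$, is a *steepest-descent curve* if

$$d(u_\lambda,u_\xi)\le|\lambda-\xi|,\qquad J(u_\lambda)=J(u_0)-\int_0^\lambda G(u_\xi)\,d\xi. \tag{5}$$

This is the arc-length form of a curve of maximal slope [1]. Since the slopes agree, a steepest-descent curve in $\Sigma$ or $\bar\Sigma$ is also one in $\mathcal U$.

Fix $0<\alpha<\eta<1$, $\beta\in(0,1)$, and a step bound $h\in(0,\infty]$.

*Algorithm 1:* Given $\sigma_k$, stop if $G(\sigma_k)=0$. Otherwise:

*Step 1:* Let $S_k=\{t:\min_iD_{\sigma_k,t,i}\le-\eta G(\sigma_k)\}$.

*Step 2:* For $\lambda=\beta^j\min\{h,\mu(S_k)\}$, $j=0,1,\ldots$, form a trial control by swapping to a minimizing mode $i$ on a subset of $S_k$ of measure $\lambda$.

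*Step 3:* Let $\sigma_{k+1}$ be the first trial that lowers $J$ by at least $\alpha\lambda G(\sigma_k)$, and let $\lambda_k$ be its value of $\lambda$.

For $h=\infty$ this is the conceptual algorithm of [11], [12]. In general we allow iterates in $\bar\Sigma$, but when $S_k$ is a finite union of intervals we require the chosen subsets to be such unions too.

Put $\Lambda_k=\sum_{j<k}\lambda_j$. The *path* of a run performs the $k$th swap from left to right as its parameter crosses $[\Lambda_k,\Lambda_{k+1}]$. If the total length is finite, the path thereafter stays at its endpoint $\sigma_\infty\in\bar\Sigma$.

We call $\sigma\in\Sigma$ *regular* if there are a mode $w$, and a time $s$ interior to an interval on which $v_\sigma$ has a constant value $v$, such that:

- $D_{\sigma,s,w}=D_\sigma<0$ and $b:=\partial_t^2D_{\sigma,t,w}|_{t=s}>0$;
- for each neighborhood $I$ of $s$, the infimum of $D_{\sigma,t,i}$ over $(t,i)\notin I\times\{w\}$ exceeds $D_\sigma$.

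For such a schedule, set $\Delta=f(\cdot,w)-f(\cdot,v)$, $\Gamma=H_v-H_w$, and

$$B(z)=\Gamma'(z)\vec H_v(z)=p^T\big(f_x(x,v)\Delta-\Delta_xf(x,v)\big)+L_x\Delta.$$

Let the matrix $P$ solve, along $\sigma$, the linear equation

$$\dot P=-f_x^TP-Pf_x-\partial_x^2H_{v_\sigma},\qquad P(t_f)=0. \tag{6}$$

Evaluating everything at time $s$, define

$$\begin{gathered}\zeta_+=(\Delta,\ P\Delta),\qquad \zeta_-=(0,\ P\Delta+\Delta_x^Tp),\qquad r_\pm=\pm B'\zeta_\pm/b,\\ \bar r_\pm=\max\{r_\pm,0\},\qquad R=\bar r_++\bar r_-.\end{gathered} \tag{7}$$

Thus $R$ costs one backward integration beyond the costate. We also write $\kappa=r_++r_-$. When $R>1$, we call $\sigma$ *one-sided* if one of $r_\pm$ is negative, and *two-sided* otherwise. In the two-sided case, $R=\kappa$.

## III. The Steepest-Descent Curve and the Threshold

We first identify the limits of the algorithm. The argument is the usual lower-semicontinuity argument of [1], and it does not need regularity of $\sigma$.

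*Proposition 1:* Fix $\sigma\in\Sigma$ and $\Lambda>0$. Consider a sequence of runs from $\sigma$ in which $\eta\to1$ and $\bar h:=\sup\{\lambda_k:\Lambda_k\le\Lambda\}\to0$. A subsequence of their paths converges, weak\* for every $\lambda\in[0,\Lambda]$, to a steepest-descent curve in $\mathcal U$. In particular, such a curve exists.

*Proof:* The function $G$ is weak\* lower semicontinuous. Indeed, if $G(u)>\gamma$, then for some $i$ and $\gamma'>\gamma$ there is a set $E$ on which $e_u^i>\gamma'$ and $\int_Eu^i>0$. By Fact 1, all $\tilde u$ weak\* close to $u$ satisfy $e_{\tilde u}^i>\gamma$ on $E$ and $\int_E\tilde u^i>0$.

Next, a run of finite total length has $G(\sigma_\infty)=0$. Otherwise the run is infinite, $G(\sigma_k)$ is bounded away from zero, and $\lambda_k\to0$. By (3), every trial with $C\lambda\le(\eta-\alpha)G(\sigma_k)$ is accepted, so eventually all of $S_k$ is swapped. Then $G(\sigma_{k+1})\le\eta G(\sigma_k)+C\lambda_k$, which forces $G(\sigma_k)\to0$, a contradiction.

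For a path $u_\lambda$, let $\underline u_\xi$ be the last iterate reached by parameter $\xi$, or $\sigma_\infty$ once the run has ended. Summing (3) gives

$$J(u_\lambda)\le J(\sigma)-\eta\int_0^\lambda G(\underline u_\xi)\,d\xi+C\bar h\lambda.$$

The paths are 1-Lipschitz and $\mathcal U$ is weak\* compact, so a subsequence converges to a 1-Lipschitz curve. By Fatou's lemma the limit satisfies the second part of (5) with "$\le$". By (4), every 1-Lipschitz curve satisfies it with "$\ge$". Existence follows by letting $h\to0$. ■

From now on $\sigma$ is regular. Multiplying $L$ by a positive constant changes neither the algorithm, nor the curves, nor $r_\pm$. In the lemmas and proofs we therefore take $b=1$, and we measure time from $s$.

Let $I=[-\ell,\ell]$ be small. For a measurable $\rho:I\to[0,1]$, let $u^\rho$ agree with $\sigma$ off $I$, and give the modes $v,w$ the weights $1-\rho,\rho$ on $I$. The gain from swapping $v$ to $w$ is

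$$g_\rho(t)=\Gamma(z_{u^\rho}(t)),\qquad t\in I.$$

Let $T_\rho\nu$ be the derivative of $g_\rho$ in the direction $\nu$. The operator $T_\rho$ is symmetric, since $-\int\nu_1T_\rho\nu_2$ is a mixed second derivative of $J(u^\rho)$.

The following lemma describes how swaps deform the gain. Its part (iii) uses Goh's device [5] of passing to the primitive of a control variation.

*Lemma 1:* Given $\epsilon>0$, the following hold for all sufficiently small $\ell$ and all $\rho,\tilde\rho:I\to[0,1]$. Here $\nu=\tilde\rho-\rho$ and $N(t)=\int_{-\ell}^t\nu$.

(i) $g_\rho'$ is Lipschitz, and $|g_\rho''+1-\kappa\rho|\le\epsilon$ a.e.

(ii) $\|g_{\tilde\rho}-g_\rho-T_\rho\nu\|_\infty\le C\|\nu\|_1^2$, and

$$\Big|g_{\tilde\rho}'(t)-g_\rho'(t)-r_+\int_{-\ell}^t\nu+r_-\int_t^\ell\nu\Big|\le\epsilon\|\nu\|_1. \tag{8}$$

(iii) If $\int_I\nu=0$, then

$$|g_{\tilde\rho}'(t)-g_\rho'(t)-\kappa N(t)|\le\epsilon|N(t)|+C\|N\|_1, \tag{9}$$

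$$\|g_{\tilde\rho}-g_\rho-T_\rho\nu\|_\infty\le C\|N\|_2^2. \tag{10}$$

*Proof:* On $I$ we have $\dot z=\vec H_v-\rho\vec\Gamma$. Since $\Gamma'\vec\Gamma=0$, it follows that $g_\rho'=B(z)$ and $g_\rho''=B'\vec H_v-\rho B'\vec\Gamma$. At the point where (7) is evaluated, $B'\vec H_v=-1$ and $-\vec\Gamma=\zeta_+-\zeta_-$, so $-B'\vec\Gamma=\kappa$. As $\ell\to0$, $z(t)$ tends to that point uniformly in $t\in I$ and $\rho$. This proves (i).

Now let $z$ correspond to $\rho+\theta\nu$, $0\le\theta\le1$, and let $X(t,z)$ be the right side of (2). Consider the linear problem $\dot y=X'y+\psi$, with zero initial state component and zero final costate component. It is triangular, so

$$\|y\|_\infty\le C\|\psi\|_1. \tag{11}$$

The derivative $z_\theta$ solves this problem with $\psi=-\nu\vec\Gamma$. Hence $z_\theta(t)=\int Z(t,\tau)\nu(\tau)\,d\tau$, where

$$Z(t,\tau)=\begin{cases}\big(\Phi(t,\tau)\Delta,\ P(t)\Phi(t,\tau)\Delta\big),&\tau<t,\\ \big(0,\ \Phi(\tau,t)^T(P(\tau)\Delta+\Delta_x^Tp)\big),&\tau>t.\end{cases}$$

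Here $\Phi$ is the state transition matrix and $P$ solves (6), both along the current control, while $\Delta,\Delta_x,p$ are evaluated at time $\tau$. The kernel is bounded, and it is Lipschitz in the control for the metric $d$. This gives the first bound in (ii). As $\ell\to0$, its two branches tend uniformly on $I\times I$ to $\zeta_+$ and $\zeta_-$. Integrating $\partial_\theta g'=B'z_\theta$ over $\theta$ gives (8).

For (iii), extend $N$ by zero and put $y=z_\theta+N\vec\Gamma(z)$. Then

$$\dot y=X'y+NW(z),\qquad W=\vec\Gamma'\vec H_v-\vec H_v'\vec\Gamma,$$

so $\|y\|_\infty\le C\|N\|_1$ by (11). The identity $\partial_\theta g'=B'y-NB'\vec\Gamma$ now gives (9).

Differentiating once more,

$$\dot y_\theta=X'y_\theta+X''[z_\theta,y]-\nu\vec\Gamma'y+NW'z_\theta.$$

In the equation for $\hat y=y_\theta+N\vec\Gamma'y$ the term containing $\nu$ cancels, leaving $\dot{\hat y}=X'\hat y+O((|N|+|y|)^2)$. Thus $\|\hat y\|_\infty\le C\|N\|_2^2$. Finally, the identity $\Gamma'\vec\Gamma=0$ and its derivative yield

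$$\partial_\theta g=\Gamma'y,\qquad \partial_\theta^2g=\Gamma''[y,y]+\Gamma'\hat y.$$

Taylor's formula gives (10). ■

Below, $\epsilon$ is small in terms of $r_\pm$, and $\ell$ is then chosen small. Put $G_0=G(\sigma)$. By regularity and Fact 1, we can next choose $\gamma\in(0,\epsilon G_0)$, and then $\bar\lambda>0$, so that $d(u,\sigma)\le\bar\lambda$ implies

$$\begin{gathered}G(u)\ge G_0-\gamma,\qquad e_u^{v_\sigma(t)}(t)\le G_0-2\gamma\quad\text{for }|t|\ge\ell/2,\\ e_u^v\le G_0+\gamma\quad\text{and}\quad e_u^i\ge\gamma\ \ (i\ne w)\quad\text{on }I.\end{gathered} \tag{12}$$

For the first inequality, note that $u^v$ cannot vanish a.e. on a subinterval of $I$ longer than $\bar\lambda$. Consequently, whenever $\int\rho\le\bar\lambda$,

$$G(u^\rho)=\operatorname{ess\,sup}\{g_\rho(t):\rho(t)<1\}\in[(1-\epsilon)G_0,(1+\epsilon)G_0]. \tag{13}$$

After reducing $\bar\lambda$, we also have $g_\rho'(-\ell)>0>g_\rho'(\ell)$.

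The next lemma shows that a steepest-descent curve changes the control only where the gain attains (13).

*Lemma 2:* For $\lambda\le\bar\lambda$, every steepest-descent curve from $\sigma$ has the form $u^{\rho_\lambda}$, where $\rho_\lambda$ is nondecreasing in $\lambda$, vanishes for $|t|\ge\ell/2$, and has integral $\lambda$. Write $g_\lambda=g_{\rho_\lambda}$ and $G_\lambda=G(u_\lambda)$. If $K\subset I$ is compact and $\max_Kg_\lambda<G_\lambda$, then $\rho_\xi=\rho_\lambda$ a.e. on $K$ for all $\xi$ near $\lambda$.

*Proof:* Let $\delta^i=u_\lambda^i-u_{\lambda+\tau}^i$, with positive and negative parts $\delta^i_\pm$. For a.e. $\lambda$, (3) and (5) give, as $\tau\downarrow0$,

$$G_\lambda\big(\tau-d(u_\lambda,u_{\lambda+\tau})\big)+\sum_i\int(G_\lambda-e^i_{u_\lambda})\delta_+^i+\sum_i\int e^i_{u_\lambda}\delta_-^i=o(\tau). \tag{14}$$

Each term is nonnegative, and hence each is $o(\tau)$.

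Suppose that $G_\lambda-e_{u_\lambda}^i$ has a positive lower bound on a set $E$ throughout an interval of parameters. For every measurable $E'\subset E$, the Lipschitz function $\int_{E'}u_\lambda^i$ then has nonnegative derivative a.e. Thus $u^i_\lambda$ cannot decrease on $E$. Likewise, it cannot increase where $e^i_{u_\lambda}$ has a positive lower bound.

With (12), these two rules give the stated form and monotonicity. The first term of (14) gives $\int\rho_\lambda=\lambda$. The last assertion follows from the first rule, since $g_\lambda$ is continuous and $G_\lambda$ is lower semicontinuous in $\lambda$. ■

We can now state the main result.

*Proposition 2:* Let $\sigma$ be regular with $R\ne1$. There is $\bar\lambda>0$ such that, on each interval $[0,\Lambda]$ with $\Lambda\le\bar\lambda$, exactly one steepest-descent curve in $\mathcal U$ starts at $\sigma$. It has the form $u^{\rho_\lambda}$.

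(i) If $R<1$, then $\rho_\lambda$ is the indicator of an interval of length $\lambda$ containing $s$. The curve lies in $\Sigma$.

(ii) If $R>1$, then $\|\rho_\lambda\|_\infty<1$. As $\lambda\downarrow0$, we have $\|\rho_\lambda\|_\infty\to1/R$ and

$$\rho_\lambda(s+\lambda\,\cdot\,)\ \longrightarrow\ \frac1R\,\mathbf 1_{[-\bar r_-,\,\bar r_+]}\qquad\text{in }L^1(\mathbb R). \tag{15}$$

In particular, no steepest-descent curve of positive length starts at $\sigma$ in $\Sigma$ or in $\bar\Sigma$.

*Proof:* Existence is given by Proposition 1. Take any such curve. Call an interval *full* at $\lambda$ if $\rho_\lambda=1$ a.e. on it. By (13), every component of $\{g_\lambda>G_\lambda\}$ is full. The local statements used below are unchanged by reflecting $I$ and exchanging $r_+$ with $r_-$, so we use this symmetry freely.

**Case 1: $R<1$.** Here $r_+,r_-,\kappa<1$. By Lemma 1(i), $g_\lambda$ is strictly concave and

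$$g_\lambda''\le-(1-\epsilon)(1-\rho_\lambda). \tag{16}$$

Its maximizer $q(\lambda)$ is continuous, with $q(0)=0$. Let $F_\lambda$ be the largest full closed interval containing $q(\lambda)$; it may be a point. Then $G_\lambda$ is the larger of the values of $g_\lambda$ at the endpoints of $F_\lambda$, and $g_\lambda<G_\lambda$ outside $F_\lambda$.

Call $\lambda$ *covered* if $q(\lambda)$ is interior to $F_\lambda$. A covered parameter is followed by an interval of covered parameters. If all of $[\xi,\lambda)$ is covered, the connected set $q([\xi,\lambda))$ lies in the interior of a single maximal interval that is full at $\lambda$. Hence $F_\xi\subset F_\lambda$, and Lemma 2 shows that $\rho_\lambda-\rho_\xi$ vanishes outside $F_\lambda$.

*There are arbitrarily small covered parameters.* Suppose that none lies in $(0,\lambda]$. By Lemma 2, $\rho_\lambda$ vanishes outside $[a,c]:=q([0,\lambda])$, so $c-a\ge\lambda$. At a parameter $\xi$ with $q(\xi)=c$, all the mass of $\rho_\xi$ lies to the left of $c$. Thus (8) gives

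$$0=g_\xi'(c)\le-(1-\epsilon)c+(\bar r_++\epsilon)\lambda.$$

Adding the symmetric bound for $a$, we obtain $(1-\epsilon)(c-a)\le(R+2\epsilon)\lambda$. This is a contradiction.

*Coverage persists.* Let $\lambda'$ be covered, and suppose that $\lambda$ is the first later parameter that is not. Then $q(\lambda)$ is an endpoint of $F_\lambda$, say its right endpoint $c$, and $q(\lambda')<c$. For $\xi<\lambda$ close to $\lambda$, Lemma 2 shows that $\rho_\lambda-\rho_\xi$ vanishes on $[-\ell,q(\lambda')]$. It also vanishes outside $F_\lambda$, and on $F_\xi$, which contains $q(\lambda')$ and $q(\xi)$. It is therefore supported in $[q(\xi),c]$, and

$$\int_{q(\xi)}^c(1-\rho_\xi)=\lambda-\xi.$$

By (16) and (8), $0=g_\lambda'(c)\le(r_+-1+2\epsilon)(\lambda-\xi)<0$, a contradiction.

Thus every $\lambda>0$ is covered. Letting $\xi\downarrow0$ in $\rho_\lambda-\rho_\xi$, we find

$$\rho_\lambda=\mathbf 1_{[c(\lambda)-\lambda,\,c(\lambda)]},\qquad c(0)=0,\quad 0\le c'\le1.$$

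*Uniqueness.* For $\rho=\mathbf 1_{[c-\lambda,c]}$, put $\Psi(\lambda,c)=g_\rho(c)-g_\rho(c-\lambda)$. By Lemma 2, along the curve, $c'=1$ a.e. where $\Psi>0$, and $c'=0$ a.e. where $\Psi<0$.

Let $\tilde\rho$ be the translate of $\rho$ by $\delta>0$. Then $N(t)=-\int_t^{t+\delta}\tilde\rho$ and $\|N\|_1=\lambda\delta$. For $t\in[c-\lambda,c]$, Lemma 1(i) and (9) give

$$g_{\tilde\rho}'(t+\delta)-g_\rho'(t)\le-(1-2\epsilon-C\lambda)\delta<0,$$

because the two terms containing $\kappa$ cancel. Hence $\Psi$ is strictly decreasing in $c$. For two curves, it follows that $c'\le\tilde c'$ a.e. where $c>\tilde c$, and vice versa. They therefore coincide.

**Case 2: $R>1$, one-sided.** Assume that $r_+=R$ and $r_-<0$. By (8), $g_\lambda'(t)$ is strictly increasing in $\lambda$ for every $t$. Let $q(\lambda)$ be the largest zero of $g_\lambda'$. It is nondecreasing and upper semicontinuous, and $g_\lambda'<0$ to its right.

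We first show that $G_\lambda=\max g_\lambda$. Otherwise a maximizer $t$ of $g_\lambda$ is interior to a full interval. Let $[a,t]$ be the longest full interval ending at $t$, and let $\xi\le\lambda$ be the first parameter with $q(\xi)\ge a$.

For $\xi'<\xi$, the function $g_{\xi'}$ is strictly decreasing from a point to the left of $a$ onward. Every left neighborhood of $a$ contains a set of positive measure where $\rho_{\xi'}\le\rho_\lambda<1$. Hence $G_{\xi'}>\max_{[a,\ell]}g_{\xi'}$, and Lemma 2 gives $\rho_\xi=0$ on $[a,\ell]$. Thus $g_\xi$ is concave there, $g_\xi'(a)\ge0$, and $g_\xi'(t)\ge-(1+\epsilon)(t-a)$. Between $\xi$ and $\lambda$, mass $t-a$ is added on $[a,t]$, and any other mass raises the lower bound in (8). Therefore

$$g_\lambda'(t)\ge(R-1-2\epsilon)(t-a)>0,$$

a contradiction.

Lemma 2 now shows that $\rho_\lambda=0$ to the right of $q(\lambda)$. Applying (8) and Lemma 1(i) at that point gives

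$$q(\lambda)-q(\xi)=(R+O(\epsilon))(\lambda-\xi),\qquad \xi<\lambda. \tag{17}$$

Each $t\in[0,q(\lambda))$ therefore equals $q(\xi)$ for some $\xi<\lambda$, and so $g_\lambda'(t)>0$. The same inequality holds for $t<0$. Thus $q(\lambda)$ is the only maximizer of $g_\lambda$.

By Lemma 2, $\rho_\lambda-\rho_\xi$ is supported in $[q(\xi),q(\lambda)]$, whence $\int_0^{q(\xi)}\rho_\lambda=\xi$. By (17), $\rho_\lambda=1/R+O(\epsilon)$ a.e. on $[0,q(\lambda)]$, and it vanishes elsewhere. Since $\epsilon$ can be taken arbitrarily small as $\lambda\downarrow0$, (ii) follows.

For two curves at the same parameter, the area between the primitives of their densities is $\|N\|_1=\int_0^\lambda|q-\tilde q|$. At $t=\max\{q(\lambda),\tilde q(\lambda)\}$ we have $N(t)=0$, so (9) and Lemma 1(i) give

$$(1-\epsilon)|q(\lambda)-\tilde q(\lambda)|\le C\int_0^\lambda|q-\tilde q|.$$

Gronwall's inequality proves uniqueness.

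**Case 3: $R>1$, two-sided.** Now $\kappa=R>1$, so $g_\lambda$ is strictly convex on every full interval. A component of $\{g_\lambda>G_\lambda\}$ would be full, with $g_\lambda=G_\lambda$ at both ends, which is impossible. Hence $G_\lambda=\max g_\lambda$.

By (8) and Lemma 1(i), all maximizers of $g_\xi$, $\xi\le\lambda$, lie in

$$\frac{\lambda}{1-\epsilon}\,[-r_--\epsilon,\ r_++\epsilon]. \tag{18}$$

By Lemma 2, so does the support of $\rho_\lambda$.

Let $t$ be a Lebesgue point with $\rho_\lambda(t)>0$, and put $K=[t-\delta,t+\delta]$. Let $\xi$ be the first parameter at which $\int_K\rho_\xi=\int_K\rho_\lambda$. Then $\rho_\xi=\rho_\lambda$ a.e. on $K$, and by Lemma 2, $K$ contains a maximizer $t_0$ of $g_\xi$. By symmetry assume that $t_0\le t$. Since $g_\xi'(t_0)=0$,

$$0\ge g_\xi(t_0+\delta)-g_\xi(t_0)\ge\int_0^\delta(\delta-\tau)\big(R\rho_\lambda(t_0+\tau)-1-\epsilon\big)\,d\tau.$$

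Dividing by $\delta^2$ and letting $\delta\downarrow0$ gives $\rho_\lambda(t)\le(1+\epsilon)/R$. Together with (18) and $\int\rho_\lambda=\lambda$, this proves (ii).

For uniqueness we adapt the energy argument of Mielke and Theil [10]. Take two curves $\rho,\tilde\rho$ with gains $g,\tilde g$, and set

$$E(\lambda)=\int_I(g-\tilde g)\nu=\int_I(\tilde g'-g')N.$$

This function is Lipschitz, with $E(0)=0$. By (9), for small $\ell$,

$$E\ge(R-\epsilon-2C\ell)\|N\|_2^2\ge\tfrac12\|N\|_2^2.$$

Let $\phi,\tilde\phi\ge0$ be the increments of the two densities between $\lambda$ and $\lambda+\tau$; each has integral $\tau$. Lemma 1(ii), the symmetry of $T$, and (10) yield

$$\begin{aligned}E(\lambda+\tau)-E(\lambda)&=\int(g-\tilde g)(\tilde\phi-\phi)+\int\phi\,T_\rho\nu-\int\tilde\phi\,T_{\tilde\rho}\nu+O(\tau^2)\\&\le2\int(g-\tilde g)(\tilde\phi-\phi)+C\tau E(\lambda)+O(\tau^2).\end{aligned}$$

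For a.e. $\lambda$, (3) and (5) give $\int g\phi=\tau\max g+o(\tau)$, whereas $\int g\tilde\phi\le\tau\max g$. The same holds with the curves exchanged. Hence $E'\le CE$ a.e., so $E=0$ and the curves coincide. ■

We return to the algorithm. Its unmodified steps have the same threshold, and the fine structure they create has the scale

$$\omega=\sqrt{2(1-\eta)|D_\sigma|/b}.$$

Let $F_k$ be the set on which $\sigma_k$ differs from $\sigma$, with null sets ignored. An *insertion* is a component of $F_{k+1}$ that contains no component of $F_k$.

*Proposition 3:* Let $\sigma$ be regular with $R\ne1$, and fix $\alpha,\beta$. There are $\bar\lambda,c_0>0$ and $\eta_0<1$ such that the following holds for every $\eta\in(\eta_0,1)$. Algorithm 1, started at $\sigma$ with $h=\infty$, reaches a first index $\bar k$ with $\Lambda_{\bar k}>\bar\lambda$. For $1\le k\le\bar k$, the set $F_k$ is a finite union of intervals of total length $\Lambda_k$, and:

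(i) If $R<1$, then $F_k$ is one interval, and $\lambda_{k-1}\le3\omega$.

(ii) If $R>1$ and $\sigma$ is one-sided, every iteration makes one insertion, and $F_k$ consists of $k$ separated intervals with lengths in $[\omega,3\omega]$.

(iii) If $R>1$ and $\sigma$ is two-sided, the first $k$ iterations make at least $c_0\Lambda_k/\omega$ insertions, and one of $F_1,\ldots,F_k$ has at least $(c_0\Lambda_k/\omega)^{1/2}$ components. If a finite $h$ is used instead, $F_k$ itself has at least $c_0\Lambda_k/(\omega+h)$ components.

*Proof:* Take $\eta_0\ge(1+\alpha)/2$ so close to 1 that $\eta_0(G_0-\gamma)>G_0-2\gamma$ and $(R+3)\omega<\ell/2$. By (12) and induction, as long as $\Lambda_k\le\bar\lambda$, the algorithm only swaps $v$ to $w$, and

$$S_k=\{t\in I\setminus F_k:g_k(t)\ge\eta G_k\}\subset(-\ell/2,\ell/2).$$

Here $g_k$ and $G_k$ belong to $\sigma_k$. Since $g_k$ is strictly concave on each component of $I\setminus F_k$, the set $S_k$ is a finite union of intervals. If $\ell$ is chosen with $C\ell\le(1-\alpha)G_0/4$, then by (3) the first trial is accepted. The run passes length $\bar\lambda$, since otherwise $G(\sigma_\infty)=0$ would contradict (12). By (13),

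$$(1-\epsilon)\omega^2/2\le(1-\eta)G_k\le(1+\epsilon)\omega^2/2. \tag{19}$$

(i) Put $\theta=(1+R)/2$. We show inductively that $F_k=[a,c]$, with $g_k'(c)\le\theta\omega$ and $g_k'(a)\ge-\theta\omega$. At $k=0$, take $a=c=0$.

The function $g_k$ is strictly concave; let $q$ be its maximizer. If $q>c$, then

$$G_k-g_k(c)\le\frac{\theta^2\omega^2}{2(1-\epsilon)}<(1-\eta)G_k,$$

and similarly if $q<a$. In every case the interval $\{g_k\ge\eta G_k\}$ meets $F_k$. Hence $F_{k+1}$ is an interval $[a',c']$ containing $q$.

Let $m_+$ and $m_-$ be the measures of the parts of $S_k$ to the right and left of $q$. For $t>q$, (16) gives $-g_k'(t)\ge(1-\epsilon)\mu(S_k\cap[q,t])$. Integrating over the right part of $S_k$, we get $(1-\epsilon)m_+^2/2\le(1-\eta)G_k$. The same holds on the left, so $m_\pm\le(1+O(\epsilon))\omega$. By (8),

$$g_{k+1}'(c')\le-(1-\epsilon)m_++(R+\epsilon)(m_++m_-)\le(R+\epsilon)m_-\le\theta\omega.$$

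The bound at $a'$ is symmetric.

(ii) Assume that $r_+=R$ and $r_-<0$. We show inductively that $g_k$ has a single critical point $q_k$, and that $F_k$ lies to the left of $q_k-R\omega$. This is clear for $k=0$.

By Lemma 1(i) and (19), $S_k=[q_k-\omega_1,q_k+\omega_2]$ with $\omega_1,\omega_2=(1+O(\epsilon))\omega$. This interval is separated from $F_k$. By (8), $g_{k+1}'>0$ for $t\le q_k$. For $q_k\le t\le q_k+\omega_2$,

$$g_{k+1}'(t)\ge-(1+\epsilon)(t-q_k)+(R-\epsilon)(t-q_k+\omega_1)>0.$$

Farther to the right, $g_{k+1}$ is strictly concave, and (8) places its critical point at $q_{k+1}=q_k+(2R+O(\epsilon))\omega$. Its distance from $F_{k+1}$ is $(2R-1+O(\epsilon))\omega>R\omega$, which completes the induction.

(iii) As in Case 3 of Proposition 2, $G_k=\max g_k$. For $t$ in the closure of $S_k$, expand $g_k(t\pm\omega)\le G_k$ and use (19) to obtain

$$|g_k'(t)|\le C\omega. \tag{20}$$

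Since $g_k''\le-1+\epsilon$ off $F_k$, every interval in $S_k$ has length at most $C\omega$. If a component of $F_k$, of length $l$, has an endpoint in the closure of $S_k$, then expansion from that endpoint gives

$$G_k\ge G_k-C\omega^2-C\omega l+(R-1-\epsilon)l^2/2.$$

Thus both kinds of interval have length at most $C_1\omega$, for a constant $C_1$.

A component of $F_{k+1}$ that is created or changed at this iteration consists of $j\ge0$ such old components and at most $j+1$ newly swapped intervals. Its length is at most $3C_1\omega\max\{j,1\}$. Each old component contains an earlier insertion. By induction, the length of every component is at most $3C_1\omega$ times the number of insertions it contains. This gives the first bound.

If each of $F_1,\ldots,F_k$ has at most $M$ components, every component has length at most $3C_1M\omega$. Hence $\Lambda_k\le3C_1M^2\omega$, which is the second bound.

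Finally, let $h$ be finite, and let $t_1,t_2$ be the first and last newly swapped points of a created or changed component. By (20) and Lemma 1(i),

$$C\omega\ge g_k'(t_2)-g_k'(t_1)\ge(R-1-\epsilon)(t_2-t_1)-Rh.$$

Every component therefore has length at most $C(\omega+h)$, which proves the last bound. ■

*Corollary 1:* Let $\sigma$ be regular with $R\ne1$. On some interval $[0,\bar\lambda]$, the paths of Algorithm 1 converge weak\* to the curve of Proposition 2 as $\eta\to1$ and $h\to0$, however the subsets in Step 2 are chosen. If $R<1$, or if $\sigma$ is one-sided, the same holds with $h=\infty$ and fixed $\alpha,\beta$.

*Proof:* The steps tend to zero, either by assumption or by Proposition 3. Apply Proposition 1 and the uniqueness in Proposition 2. ■

Regularity, and each of the strict inequalities $R<1$ and $R>1$, persist under small changes of $x_0$ and of the switching times. They also persist under $C^2$-small changes of $f$ and $L$ that respect Assumption 1. Indeed, the functions $e_\sigma^i$, the second derivative of the gain near $s$, and the terms in (7) all vary continuously. The nonexistence in Proposition 2(ii) therefore cannot be removed by a small perturbation.

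## IV. Examples

In the two-sided case, the duty ratio $1/R=1/\kappa$ is the value of $\rho$ that makes $g''$ vanish at $s$, as on a classical singular arc. The one-sided case depends on the future of the trajectory through $P$, and it needs no such value. The first example illustrates this.

*Example 1.* Consider a double integrator with on-off thrust:

$$\dot x_1=x_2,\qquad \dot x_2=v\in\{0,1\},\qquad J=\frac12\int_0^3x_1^2\,dt.$$

Let $x(0)=(2\vartheta,-\vartheta)$ with $\vartheta>0$. For every relaxed control, the gain $g=-p_2$ satisfies

$$g'=p_1,\qquad g''=-x_1,\qquad g^{(4)}=-u^1.$$

Suppose that $G(u)=0$. Then $u^1=1$ where $g>0$, and $u^1=0$ where $g<0$. On $\{g=0\}$ we have $u^1=-g^{(4)}=0$ a.e. Since $g'''$ is monotone, $\{g>0\}$ has finitely many components. Thus every stationary relaxed control of this convex problem, including the optimal one, is a schedule.

Now start from $v_\sigma\equiv0$. Then $g(t)=\vartheta t(3-t)^2/6$, so $\sigma$ is regular with $s=1$ and $b=\vartheta$. Since $B=p_1$ and $P_{12}(1)=2$,

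$$r_+=-r_-=R=2/\vartheta.$$

For $\vartheta>2$, steepest descent begins by inserting one thrust interval. For $\vartheta<2$ it slides at once, and for $\eta$ near 1 the algorithm builds a schedule whose number of modes has the order $(1-\eta)^{-1/2}$.

For $\vartheta=1$, a steepest-descent curve is given explicitly by

$$\rho_\lambda=\tfrac12\mathbf 1_{[1,\,1+2\lambda]},\qquad 0\le\lambda\le3/8.$$

To check this, put $q=1+2\lambda$ and $y=3-q$. On $[1,3]$,

$$g_\lambda'(t)=\tfrac1{12}\big((3-t)^3+\max\{t-q,0\}^3-y^3\big),$$

and $g_\lambda'>0$ on $[0,1]$. Hence $g_\lambda$ is largest at $q$, and $dJ/d\lambda=-g_\lambda(q)=-y^4/24$. The largest gain from removing thrust is $-g_\lambda(1)$. It is smaller than $g_\lambda(q)$, because

$$g_\lambda(q)+g_\lambda(1)=(y^4+8y^3-16)/48>0\qquad\text{for }y\ge5/4.$$

Thus $G_\lambda=g_\lambda(q)$, and (5) holds.

*Example 2.* Let $\dot x=(1,v,x_2)^T$, with $v\in\{0,1\}$, $x(0)=0$, $t_f=2$, and

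$$L=\tfrac12(a_++a_-)x_2^2-a_-x_3^2+(x_1-1)x_2.$$

For $v_\sigma\equiv0$ the gain is $(1-(t-1)^2)/2$, so $s=b=1$. Here $B=p_3+(a_++a_-)x_2+x_1-1$ and $P_{32}(1)=-a_-$. Equation (7) gives $r_\pm=a_\pm$. Every pair $(r_+,r_-)$, and hence every case above, occurs for one affine system with a quadratic cost.

## V. Conclusions

At a regular schedule with $R\neq1$, the sign of $R-1$ decides whether steepest descent begins with one inserted mode or with a sliding mode. It also decides whether the exact mode-swapping algorithm produces short or unboundedly long schedules near its starting point as $\eta\to1$. Long schedules can therefore arise from the descent itself, even when the optimal solution does not slide.

The threshold results concern an initial segment of the descent and exact computations. They do not cover $R=1$, schedules that are not regular, or the grid-based algorithm of [12]. In the two-sided case, convergence of the paths and the lower bound of order $(1-\eta)^{-1/2}$ on the length of a single schedule were proved only with a bound on the step size. Whether they hold without it remains open.

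## References

[1] L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, Basel, 2005.

[2] T. Caldwell and T. Murphey. Projection-Based Iterative Mode Scheduling for Switched Systems. arXiv:1709.02405.

[3] A. Domínguez Corella. Metric Gradient Flows and Variational Principles. arXiv:2608.01262, 2026.

[4] M. Egerstedt, Y. Wardi, and H. Axelsson. Transition-Time Optimization for Switched-Mode Dynamical Systems. *IEEE Transactions on Automatic Control*, Vol. 51, pp. 110-115, 2006.

[5] B.S. Goh. Necessary Conditions for Singular Extremals Involving Multiple Control Variables. *SIAM Journal on Control*, Vol. 4, 1966.

[6] P. Gurevich and S. Tikhomirov. Rattling in Spatially Discrete Diffusion Equations with Hysteresis. *Multiscale Modeling and Simulation*, Vol. 15, 2017.

[7] M. Hahn, S. Leyffer, and S. Sager. Binary Optimal Control by Trust-Region Steepest Descent. *Mathematical Programming*, Vol. 197, 2023.

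[8] T. Hastie, J. Taylor, R. Tibshirani, and G. Walther. Forward Stagewise Regression and the Monotone Lasso. *Electronic Journal of Statistics*, Vol. 1, 2007.

[9] P. Manns, M. Hahn, C. Kirches, S. Leyffer, and S. Sager. On Convergence of Binary Trust-Region Steepest Descent. *Journal of Nonsmooth Analysis and Optimization*, Vol. 4, 2023.

[10] A. Mielke and F. Theil. On Rate-Independent Hysteresis Models. *Nonlinear Differential Equations and Applications*, Vol. 11, 2004.

[11] Y. Wardi and M. Egerstedt. Algorithm for Optimal Mode Scheduling in Switched Systems. arXiv:1107.3099, 2011.

[12] Y. Wardi, M. Egerstedt, and P. Twu. A Controlled-Precision Algorithm for Mode-Switching Optimization. *Proc. IEEE Conference on Decision and Control*, 2012.
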